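# Quartic exact penalty functions, constructed in polynomial time, for problems built from polynomials and norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization problems whose objective and constraints are built from rational constants, sums, products and Euclidean norms. From such a problem and an integer $B$ we construct, in polynomial time, two polynomials $Q^+$ and $Q^-$ of degree four in the original variables and some additional ones. No compactness is assumed, and no penalty parameter is left to choose. Without any constraint qualification, both polynomials are bounded below exactly when the problem is, each of their local minimizers yields a local minimizer of the problem, and $\inf Q^+$ equals the optimal value if that value is less than $B$. Conversely, every local minimizer that has Lagrange multipliers in Clarke's sense comes from a local minimizer of each polynomial. If the optimal value is less than $B$ and one global minimizer has multipliers, the global minimizers of $Q^-$ project onto those of the problem. The degree cannot be lowered.

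## 1 Introduction

An exact penalty function replaces a constrained problem by a single unconstrained one. Ideally it is smooth, it is bounded below whenever the problem is, it has no false minimizers, and it can be written down from the data before anything is known about the solution.

The classical functions meet only some of these demands. The $l_1$ penalty function is not differentiable. The smooth functions of Fletcher [6] and of Di Pillo and Grippo [4] require independent constraint gradients, and the recent function of Xiao, Tang, Wang and Toh [17] requires a constant rank condition. Fractional powers of the residual remove the need for a constraint qualification when the data are subanalytic and the domain is compact [16]. Jiao, Pham and Tuyen [8] extend this to unbounded semialgebraic problems, but these functions are again nonsmooth. In all these results, the penalty parameter must exceed a threshold that depends on the problem.

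Huyer and Neumaier [7] let an additional variable $\varepsilon$ control the penalty. For constraints $F(x)=0$ on a box, Liu and Zhao [12] modified their function to
$$
f_\sigma(x,\varepsilon)=f(x)+\frac{\varepsilon^{-\alpha}\Delta}{1-q\Delta}+\sigma\varepsilon^\beta,\qquad \Delta=\|F(x)-\varepsilon^\gamma w\|^2. \tag{1.1}
$$
They proved exactness for large $\sigma$ under regularity and boundedness assumptions, and proposed an extension to nonsmooth problems. The smoothness of (1.1) does not reach the solutions, where $\varepsilon=0$. Dolgopolik [5] showed that exactness of functions of this kind reduces to that of nonsmooth penalty functions. Moreover, (1.1) can be unbounded below for a bounded problem, and its parameters can require exponentially many digits (Section 2.5).

In complexity theory, polynomial-time reductions to quartics are known for feasibility [2], for copositivity [13], and for Kuhn–Tucker points of box-constrained quadratic programs [9]. We know of no such reduction that preserves the optimal value, or the set of minimizers, of a general constrained problem.

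This paper gives one, for all problems built from polynomials and norms with rational constants. Let $f^*$ be the optimal value and $B$ a given positive integer. We construct in polynomial time two quartics $Q^\pm(x,y)$ with the following properties.

* Without any constraint qualification, $Q^\pm$ is bounded below if and only if $f^*>-\infty$, and $\inf Q^+=f^*$ if $f^*<B$ (Theorem 2.1).
* Without any constraint qualification, every local minimizer of $Q^\pm$ projects to a local minimizer of the problem (Theorem 3.1).
* Every local minimizer with Lagrange multipliers is such a projection (Theorem 3.2). The multipliers may be nonunique or form an unbounded set, and no second-order condition is needed.
* If $f^*<B$ and one global minimizer has multipliers, the global minimizers of $Q^-$ project onto those of the problem (Theorem 3.3).

Several ingredients are borrowed. The shifted constraint and the denominator $1-q\Delta$ come from [7, 12], and the use of Łojasiewicz inequalities from [8, 16]. The first-order correction of the objective follows [6, 17]. Producing doubly exponential constants by repeated squaring is standard in the existential theory of the reals [14]. Removing false local minimizers by letting auxiliary variables escape to infinity is an idea from [11, 15].

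Section 2 constructs the penalty functions and determines their infima. Section 3 proves exactness and its converse. Section 4 discusses what can and cannot be improved.

**Notation.** Vectors carry the Euclidean norm, and a matrix variable is treated as a vector. The symbol $\partial$ denotes Clarke's generalized gradient. We put $\inf\emptyset=\operatorname{dist}(t,\emptyset)=+\infty$. A zero of a smooth map is *regular* if the Jacobian has full row rank there. A map between the feasible sets of two problems is *faithful* if it is continuous, open and onto, and preserves the objective. Such a map preserves the infimum, and a point is a local or global minimizer if and only if its image is.

## 2 New penalty function

We consider the problem
$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad F(x)=0,\quad g(x)\ge0,\quad x\in\mathbb R^n,
$$
with optimal value $f^*\in[-\infty,+\infty]$. Bounds on $x$ are included in $g$.

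The functions are given by a *program*, that is, a finite list of instructions. Each instruction produces a rational constant, or a sum, product or Euclidean norm of variables and earlier results. This covers dense and sparse polynomials, absolute values, maxima and minima. The input also contains positive integers $B$ and $p$, written in binary. Polynomial time refers to the bit length of the whole input.

We say that a feasible point $x$ *has multipliers* if there are $\lambda_i\in\mathbb R$ and $\eta_j\ge0$, with $\eta_jg_j(x)=0$, such that
$$
0\in\partial f(x)+\sum_i\lambda_i\,\partial F_i(x)-\sum_j\eta_j\,\partial g_j(x). \tag{2.1}
$$
For smooth data this is the Kuhn–Tucker condition. It holds at a local minimizer under the Mangasarian–Fromovitz condition, and more generally under calmness [3, Section 6.4].

### 2.1 A normal form

**Lemma 2.1** *One can compute in polynomial time a map $G:\mathbb R^k\to\mathbb R^l$, of degree at most two and with integer coefficients, whose variable $z$ includes $x$, such that the problem*
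$$
(P_0)\qquad \min z_1\quad\text{s.t.}\quad G(z)=0
$$
*has the following properties.*

1. *The projection $z\mapsto x$ is faithful from $(P_0)$ to $(P)$.*
2. *If $G(z)=0$ and $x$ has multipliers, then $e_1+G'(z)^T\lambda=0$ for some $\lambda$.*
3. *If $x$ and $G(z)$ are bounded along a sequence, so is $z$.*
4. *If the program contains no norms, $G(z)=0$, and the gradients of the equality and active inequality constraints at $x$ are linearly independent, then $z$ is a regular zero.*

*Proof.* Introduce a variable for each result, and write each constant, sum or product as an equation. For a norm instruction $h=\|t\|$, introduce a scalar $\alpha$ and a vector $\tau$, and write
$$
t=\alpha\tau,\qquad \|\tau\|^2=\alpha^2,\qquad h=\alpha^2. \tag{2.2}
$$
Add the equations $F_i=0$, $g_j=s_j^2$ and $z_1=f$, and clear denominators.

The formulas $s_j=\pm\sqrt{g_j}$, $\alpha=\pm\sqrt{\|t\|}$ and $\tau=t/\alpha$, with $\tau=0$ when $t=0$, give a continuous section of the projection through every feasible $z$. This proves part 1.

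Part 3 follows by induction along the program. In (2.2), boundedness of $\alpha\tau$ and of $\|\tau\|^2-\alpha^2$ bounds both $\alpha$ and $\tau$.

For part 4, the instruction equations are triangular in the new variables and can be eliminated. In a vanishing combination of the remaining gradients, the derivatives in $s_j$ remove the inactive constraints, and linear independence removes the rest.

For part 2, call a norm instruction *vanishing* if it returns $0$ at $x$. Replace all vanishing instructions by the constant $0$. Each result $h$ then becomes a function $h^0$ that is smooth near $x$, with $h^0(x)=h(x)$. Let $W$ be the span of the gradients $\nabla t_i^0(x)$, over all arguments $t_i$ of vanishing instructions. The chain rule [3, Theorem 2.3.9] gives, by induction,
$$
\partial h(x)\subset\nabla h^0(x)+W .
$$
Thus (2.1) implies $\nabla f^0+\sum\lambda_i\nabla F_i^0-\sum\eta_j\nabla g_j^0\in W$.

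Now let $G'(z)\dot z=0$. At a vanishing instruction we have $\alpha=0$ and $\tau=0$, so the linearization of (2.2) gives $\dot t=0$ and $\dot h=0$. At every other instruction, the linearized equations give the usual differential. Hence $\dot h=\nabla h^0(x)^T\dot x$ for every result, and $\dot x\perp W$. Also $\dot F_i=0$, and $\dot g_j=0$ for active $j$. It follows that $\dot z_1=0$. So $e_1$ is orthogonal to $\ker G'(z)$, as required. ∎

### 2.2 Choice of the parameters

For a map $G$ of degree at most two with integer coefficients, and a positive integer $N$, put
$$
T_G=\{z_1: G(z)=0\},\qquad \Delta_G(z)=(2+\|z\|^2)^N\|G(z)\|^2 .
$$

We use the following case of effective quantifier elimination [1, Theorem 14.16]. There is an absolute integer constant $c_0$ with this property. Consider a prenex formula over the reals of length at most $L$, with at most two quantifier blocks, at most two free variables, and integer polynomials of degree at most four. It is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient bit lengths at most $2^{c_0L^2}$. Only this bound is used; the elimination is never carried out.

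**Lemma 2.2** *From $G$ one can compute in polynomial time an integer $N_G$, in binary, such that the following hold for all $N\ge N_G$.*

1. *For all $z$, we have $\min\{1,\operatorname{dist}(z_1,T_G)\}^N\le\Delta_G(z)$.*
2. *Every boundary point of $T_G$ has absolute value at most $2^N$.*
3. *If $T_G$ is finite, its distinct elements differ by at least $2^{-N}$, and each is the first coordinate of a zero $z$ of $G$ with $\|z\|^2\le2^N$.*

*Proof.* Let $D=2^{c_0L^2}$, where $L$ bounds the lengths of the formulas below. Consider a formula with free variables $(R,t)$, and fix an integer $R\ge2$. A boundary point of the resulting set of values $t$ is a root of a nonzero integer polynomial with coefficients bounded by $(D+1)2^DR^D\le R^{3D}$. By Cauchy's bound, it is either zero or has absolute value in $[R^{-4D},R^{4D}]$.

Apply this to the set
$$
\{\|G(z)\|^2:\ \|z\|\le R,\ \ R^2(z_1-z_1')^2\ge1\text{ for all zeros }z'\text{ of }G\}.
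$$
It is compact and does not contain $0$, so its elements are at least $R^{-4D}$. Given $z$, let $\theta=\min\{1,\operatorname{dist}(z_1,T_G)\}$; we may assume $\theta>0$. Put $s=(2+\|z\|^2)/\theta$ and $R=\lceil s\rceil\le s^2$. Then $\|G(z)\|^2$ belongs to the set, so $\|G(z)\|^2\ge s^{-8D}$. This proves part 1 with $N_G=8D$.

For parts 2 and 3, apply the same bound with $R=2$ to the sets $T_G$, $T_G-T_G$ and
$$
\{t:\ \text{for every zero } z \text{ there is a zero } z' \text{ with } z'_1=z_1,\ \|z'\|^2\le t\}.
$$
The last set is a closed half-line when $T_G$ is finite and nonempty. ∎

From now on $G$ is the map of Lemma 2.1. Define
$$
H(\zeta)=\bigl(G(z'),\ e_1+G'(z')^T\lambda\bigr),\qquad \zeta=(z',\lambda),\qquad C=T_H\subset T_G .
$$
The set $C$ is finite. Indeed, $H^{-1}(0)$ is a finite union of connected smooth manifolds, and along any smooth curve in it, $\dot\zeta_1=-\lambda^TG'(z')\dot z'=0$. By Lemma 2.1, $f(x)\in C$ whenever $x$ has multipliers.

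Let $N$ be the least even integer with $N\ge\max\{N_G,N_H,4\cdot9^{k-1},p\}$, and put
$$
\delta=2^{-N-3},\qquad q=\delta^{-N},\qquad \mu=\frac{\delta}{2^N+1}. \tag{2.3}
$$
Then $8\delta\le2^{-p}$, and distinct elements of $C$ differ by at least $8\delta$. The numbers (2.3) are never written out. They are represented, like all powers below, by $O(\log N)$ arithmetic instructions.

### 2.3 Two auxiliary problems

The first problem uses the shifted constraint of (1.1), with $w$ as a variable and an exponentially large exponent:
$$
(P_1)\qquad \min\ z_1+a\varepsilon^2\quad\text{s.t.}\quad G(z)=(\varepsilon/\rho)^{N+1}w,\quad a>1,
$$
where $\rho=2+\|z\|^2+\|w\|^2+\varepsilon^2$. Its feasible set $\Omega_1$ consists of the *regular* solutions $(z,w,\varepsilon,a)$ only. For $a>1$, differentiation shows that
$$
\begin{aligned}
&(z,0,\varepsilon,a)\in\Omega_1\quad\text{if } G(z)=0\text{ and }\varepsilon\ne0,\\
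&(z,w,0,a)\in\Omega_1\quad\text{if and only if } z\text{ is a regular zero of }G.
\end{aligned} \tag{2.4}
$$

The second problem handles degenerate minimizers. Let $U=\{\xi: q\Delta_H(\xi)<1\}$. By Lemma 2.2, $U$ is the disjoint union of the open sets
$$
U_c=\{\xi\in U:|\xi_1-c|<\delta\},\qquad c\in C .
$$
Define
$$
\ell(\xi)=\xi_1+\mu\Bigl(\|\xi\|^2+\frac1{1-q\Delta_H(\xi)}\Bigr)\quad(\xi\in U),\qquad \psi(t)=\frac{t}{6(1+t^2)}.
$$
Problem $(P_2)$ is to minimize
$$
\Phi(z,\zeta,\xi,a,b)=\ell(\xi)+a\bigl(\Delta_G(z)+\Delta_H(\zeta)\bigr)+b\,\psi(z_1-\zeta_1)^{N+1} \tag{2.5}
$$
on the open set
$$
\Omega_2=\{(z,\zeta,\xi,a,b):\ \zeta,\xi\in U,\ \ |\ell(\xi)-\zeta_1|<2\delta,\ \ a>1,\ \ 0<b<1\}.
$$
Formula (2.5) separates two tasks of the objective. The term $\ell$ ranks the values in $C$, and it needs to do so only approximately. The last term tests whether $z_1$ can be lowered. It is so flat that squared residuals control it.

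We now merge the two problems into one system of equations.

1. Represent each reciprocal $1/d$ by a new variable $t$ with $dt=1$. Represent each strict inequality $d>0$ by a new variable $t$ with $dt^2=1$. This gives polynomial systems $\Psi_1=0$ and $\Psi_2=0$ sharing the variable $z$, with objectives $\varphi_1=z_1+a\varepsilon^2$ and $\varphi_2=\Phi\pm4\delta$.
2. Give the systems equally many equations by appending equations $t=0$ in new variables. With one more variable $\beta$, form
$$
\beta(1-\beta)=0,\qquad (1-\beta)\Psi_1+\beta\Psi_2=0,
$$
with objective $(1-\beta)\varphi_1+\beta\varphi_2$. A zero is regular if and only if it is regular for the system selected by $\beta$.
3. Introduce a variable and an equation for each arithmetic instruction and for the objective.

Each equation added in steps 1 and 3 has a nonzero derivative in its new variable at every solution, so these steps do not affect regularity. For each choice of sign we obtain, in polynomial time, a quadratic map $\Psi$ with integer coefficients and a problem
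$$
(P^\pm)\qquad \min u_1\quad\text{s.t.}\quad u\in Z:=\{\text{regular zeros of }\Psi\}.
$$
The variable $u$ includes $z$. The projection from $Z$ to the disjoint union $\Omega_1\sqcup\Omega_2$, with objectives $\varphi_1$ and $\varphi_2$, is faithful.

### 2.4 The quartic

Let $A$ be a matrix variable of the shape of $\Psi'(u)^T$, and put $v=(u,A)$. Write
$$
R(v)=\bigl(\Psi(u),\ \Psi'(u)A-I\bigr)=R_2(v,v)+R_1v+R_0,
$$
where $R_2$ is bilinear and all coefficients are integers. Let $M$ be one plus twice the sum of their absolute values, and let $\kappa=2B+4M$. With new variables $\omega_1,\omega_2,\omega_3$ and $\hat v$, define the quadratic map
$$
E=\bigl(\omega_1-6\kappa(1+\|v\|^2),\ \ \omega_2-\omega_1^2,\ \ \omega_3-\omega_2^2,\ \ \hat v-\omega_3v,\ \ R_2(v,\hat v)+R_1\hat v+\omega_3R_0\bigr).
$$
For each scalar component $E_j$, take three more variables $r_j,s_j,t_j$. The penalty function is
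$$
Q^\pm=u_1-(A\Psi(u))_1+\sum_j\Bigl[(E_j-r_j)^2+r_j^2+(r_js_j)^2+(s_jt_j-r_j)^2\Bigr]. \tag{2.6}
$$
It is a polynomial of degree four with integer coefficients, and its expanded form is computable in polynomial time. We write it as $Q^\pm(x,y)$, where $y$ collects all variables other than $x$. We write $Q$ when the sign does not matter.

For $u\in Z$, choose a right inverse $A$ of $\Psi'(u)$, solve $E=0$ for $\omega$ and $\hat v$, and set all $r_j,s_j,t_j$ to zero. We call the result a *standard lift* of $u$. At such a point $Q=u_1$.

**Lemma 2.3** *At any point where $Q<B$ or $\|E\|\le1$, there is $u'\in Z$ with*
$$
u'_1+\|u'-u\|^2\le Q,\qquad \|u'-u\|\le\|E\| .
$$

*Proof.* Put $\nu=1+\|v\|$, $Y=\kappa\nu^2$, $\varrho=\|R(v)\|$ and $\Lambda=u_1-(A\Psi(u))_1$. Then $Y\ge6$ and $Y\ge M\nu^2$. Also
$$
Q\ge\Lambda+\tfrac12\|E\|^2,\qquad |\Lambda|\le2M\nu^3 .
$$
If $Q<B$, these give $\|E\|^2\le\kappa\nu^3$. Thus $\|E\|\le Y$ under either hypothesis.

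Since $1+\|v\|^2\ge\nu^2/2$, the first three components of $E$ give, in turn,
$$
\omega_1\ge2Y,\qquad \omega_2\ge2Y^2,\qquad \omega_3\ge2Y^4 .
$$
With $e=\hat v-\omega_3v$, the last block of $E$ equals $\omega_3R(v)+R_2(v,e)+R_1e$. Hence $\omega_3\varrho\le(1+M\nu)\|E\|\le2Y\|E\|$, so
$$
\varrho\le Y^{-3}\|E\|\le Y^{-2},\qquad 6M\nu^2\varrho\le1. \tag{2.7}
$$

Consider the map $\Theta(d)=d-\Psi(u+Ad)$ on the ball $\|d\|\le2\varrho$. As $\Psi'$ is $M$-Lipschitz, the operator norm of $\Theta'(d)=I-\Psi'(u+Ad)A$ is at most
$$
\varrho+2M\nu^2\varrho\le3M\nu^2\varrho\le\tfrac12 .
$$
Moreover $\|\Theta(0)\|\le\varrho$. So $\Theta$ is a contraction of the ball into itself and has a fixed point $d$.

Put $u'=u+Ad$. Then $\Psi(u')=0$ and $\Psi'(u')A$ is invertible, so $u'\in Z$. We have
$$
\|u'-u\|\le2\nu\varrho\le\|E\|,\qquad \|d+\Psi(u)\|=\|\Theta(d)-\Theta(0)\|\le6M\nu^2\varrho^2 .
$$
Since $u'_1=\Lambda+(A(d+\Psi(u)))_1$, it follows from (2.7) that
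$$
u'_1+\|u'-u\|^2\le\Lambda+10M\nu^3\varrho^2\le\Lambda+10Y^{-4}\|E\|^2\le Q . \qquad ∎
$$

Lemma 2.3 and the standard lifts give
$$
\min\{B,\ \inf_Zu_1\}\le\inf Q\le\inf_Zu_1. \tag{2.8}
$$

### 2.5 Boundedness of the penalty function

We need one elementary estimate. If $-t\le d_1+d_2+d_3$ with all $d_i\ge0$, then
$$
\psi(t)^{N+1}\ge-\tfrac12\max_i\,\min\{1,d_i\}^{N+1}. \tag{2.9}
$$
This is trivial for $t\ge0$. For $t<0$ it follows from $|\psi(t)|\le\frac16\min\{1,|t|\}\le\frac12\max_i\min\{1,d_i\}$.

**Lemma 2.4** *If $(P)$ is infeasible, then $\Omega_1$ and $\Omega_2$ are empty. If $f^*$ is finite, then on $\Omega_1$*
$$
z_1\ge f^*-\tfrac12\varepsilon^2,\qquad \|G(z)\|\le|\varepsilon|, \tag{2.10}
$$
*and at each point of $\Omega_2$ with $\zeta\in U_c$,*
$$
\Phi\ \ge\ \ell(\xi)-\tfrac12(c-f^*)\ >\ f^*+\tfrac12(c-f^*)-3\delta. \tag{2.11}
$$

*Proof.* On $\Omega_1$ we have $\|w\|^2\le\rho$ and $\varepsilon^2<\rho$, so
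$$
\Delta_G(z)\le\rho^{N+1}(\varepsilon/\rho)^{2N+2}\le(\varepsilon^2/\rho)^N<1 .
$$
Lemma 2.2 gives $\operatorname{dist}(z_1,T_G)\le\varepsilon^2/2$. In particular, $T_G\neq\emptyset$ if $\Omega_1\ne\emptyset$. Since $\inf T_G=f^*$ and $\|G(z)\|\le|\varepsilon|\,\|w\|/\rho$, we obtain (2.10). If $(P)$ is infeasible, then $C$ is empty, and so are $U$ and $\Omega_2$.

For (2.11), apply (2.9) with $t=z_1-\zeta_1$ and
$$
d_1=|\zeta_1-c|=\operatorname{dist}(\zeta_1,C),\qquad d_2=c-f^*,\qquad d_3=\operatorname{dist}(z_1,T_G).
$$
By Lemma 2.2, the last term of (2.5) is at least $-\frac12(\Delta_H(\zeta)+c-f^*+\Delta_G(z))$. As $a>1$, the first inequality follows. The second holds because $\ell(\xi)>\zeta_1-2\delta>c-3\delta$. ∎

**Theorem 2.1** *For every problem $(P)$ given by a program,*
$$
\min\{B,f^*\}\le\inf Q^+\le f^*,\qquad \min\{B,f^*-2^{-p}\}\le\inf Q^-\le f^* .
$$
*Thus $Q^\pm$ is bounded below if and only if $f^*>-\infty$, and $\inf Q^+=f^*$ whenever $f^*<B$.*

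*Proof.* Letting $\varepsilon\to0$ in the first line of (2.4) shows that $\inf_Zu_1\le f^*$. If $f^*=+\infty$, then $Z$ is empty. If $f^*$ is finite, Lemma 2.4 gives $\varphi_1\ge f^*$ on $\Omega_1$. On $\Omega_2$ it gives $\Phi+4\delta>f^*+\delta$ and $\Phi-4\delta>f^*-7\delta$. Now apply (2.8). ∎

Two examples show how this differs from (1.1).

For $\min\{x_1x_2: x_2=0\}$, the function (1.1) is unbounded below for all parameters: fix small $\varepsilon>0$ and $x_2>0$, and let $x_1\to-\infty$. Here $\inf Q^+=0$.

Next let $n\ge2$ and consider
$$
\min t\quad\text{s.t.}\quad 2x_1=1,\quad x_{i+1}=x_i^2\ \ (i<n),\quad x_nt=0,\quad (x,t)\in[-1,1]^{n+1}.
$$
The only feasible point is regular and has $t=0$. Changing $t$ to $-1$ creates a residual of only $\theta=2^{-2^{n-1}}$, so the $l_1$ penalty parameter must be at least $1/\theta$. At that point, with $w=0$ and $\varepsilon=\theta^{1/\alpha}$, the function (1.1) is negative unless $q\ge\theta^{-2}/2$ or $\sigma\ge\theta^{-\beta/\alpha}/2$. For fixed exponents and a fixed upper bound on $\varepsilon$, global exactness therefore requires parameters with exponentially many digits. The coefficients of $Q^\pm$ have polynomially many.

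## 3 Exactness of the penalty function

We first show that $Q^\pm$ has no false local minimizers. Then we prove a converse, and finally we treat global minimizers.

**Theorem 3.1** *If $(x,y)$ is a local minimizer of $Q^\pm$, then $x$ is a local minimizer of $(P)$, and $|Q^\pm(x,y)-f(x)|\le2^{-p}$. No constraint qualification is required.*

*Proof.* *Step 1: $E=0$.* Fix $j$ and drop the index from $r_j,s_j,t_j$. The equations $\partial Q/\partial s=\partial Q/\partial t=0$ read
$$
r^2s+t(st-r)=0,\qquad s(st-r)=0 .
$$
They imply $r^2s^2=0$. If $r\ne0$, then $s=t=0$. But there the quadratic part of $Q$ in $(s,t)$ is $r^2s^2-2rst$, which is indefinite. Hence $r=0$, and then $st=0$. The equation $\partial Q/\partial r=0$ now gives $E_j=0$. So every bracket in (2.6) vanishes.

*Step 2: $u$ is a local minimizer of $(P^\pm)$.* From $E=0$ we get $\omega_3>0$ and $R(v)=0$. Thus $u\in Z$ and $Q=u_1$. For $u'\in Z$ near $u$, take $A'=A(\Psi'(u')A)^{-1}$, solve $E=0$ for $\omega$ and $\hat v$, and keep all $r_j,s_j,t_j$. The resulting point tends to $(x,y)$ as $u'\to u$, and $Q$ equals $u'_1$ there. So $u'_1\ge u_1$ for $u'$ near $u$.

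*Step 3.* The image of $u$ is a local minimizer of $(P_1)$ or of $(P_2)$.

*Case 1: it lies in $\Omega_1$.* Varying $a$ shows that $\varepsilon=0$. By (2.4), $z$ is a regular zero of $G$. Nearby zeros $z'$ are also regular, so $(z',w,0,a)\in\Omega_1$. Hence $z$ is a local minimizer of $(P_0)$, and $Q=z_1$.

*Case 2: it lies in $\Omega_2$.* The function $\Phi$ is affine in $a$ and $b$, which range over open intervals. So both coefficients vanish, which means
$$
G(z)=0,\qquad H(\zeta)=0,\qquad z_1=\zeta_1 .
$$
The definition of $\Omega_2$ places no restriction on $z$, and $N+1$ is odd. Therefore
$$
\text{replacing } z \text{ by any zero } z' \text{ of } G \text{ with } z'_1<z_1 \text{ strictly decreases } \Phi. \tag{3.1}
$$
It follows that $z$ is a local minimizer of $(P_0)$. Also $|Q-z_1|=|\ell(\xi)\pm4\delta-\zeta_1|<6\delta$.

In both cases Lemma 2.1 completes the proof. ∎

The converse rests on two lemmas.

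**Lemma 3.1** *For each $c\in C$, the function $\ell$ attains its minimum $\ell_c$ on $U_c$, and $c-\delta<\ell_c\le c+\delta$.*

*Proof.* On $U_c$ we have $\ell(\xi)>\xi_1>c-\delta$. On a sublevel set of $\ell$ in $U_c$, the vector $\xi$ is therefore bounded, and $1-q\Delta_H(\xi)$ is bounded away from zero. A limit point of that set lies in $U$ and satisfies $|\xi_1-c|\le\delta$, so it lies in $U_c$. Thus the sublevel sets are compact, and the minimum is attained.

By Lemma 2.2, $H$ has a zero $\xi$ with $\xi_1=c$ and $\|\xi\|^2\le2^N$. There $\ell(\xi)\le c+\mu(2^N+1)=c+\delta$. ∎

**Lemma 3.2** *If $z^*$ is a local minimizer of $(P_0)$, then*
$$
\max\{0,z^*_1-z_1\}^{N+1}\le\Delta_G(z)\qquad\text{for all } z \text{ near } z^* .
$$

*Proof.* Let $d(z)=\operatorname{dist}(z,G^{-1}(0))$. Kurdyka and Spodzieja [10] proved that a real polynomial map $G$ of degree at most $m$ on $\mathbb R^k$ satisfies $\|G(z)\|\ge c_1d(z)^{m(6m-3)^{k-1}}$ near each zero, for some $c_1>0$. Here $m=2$ and $N\ge4\cdot9^{k-1}$, so $d(z)^{N+1}\le\|G(z)\|^2$ near $z^*$.

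For $z$ close to $z^*$, a nearest zero of $G$ is also close to $z^*$, so its first coordinate is at least $z_1^*$. Hence $z^*_1-z_1\le d(z)$. ∎

**Theorem 3.2** *Let $x^*$ be a local minimizer of $(P)$ that has multipliers. For each sign there is $y^*$ such that $(x^*,y^*)$ is a local minimizer of $Q^\pm$.*

*Proof.* Choose a zero $z^*$ of $G$ above $x^*$. By Lemma 2.1, it is a local minimizer of $(P_0)$, and $c=z^*_1$ belongs to $C$. Choose a zero $\zeta^*$ of $H$ with $\zeta^*_1=c$, and a minimizer $\xi^*$ of $\ell$ on $U_c$. By Lemma 3.1,
$$
(z^*,\zeta^*,\xi^*,2,\tfrac12)\in\Omega_2,\qquad \Phi(z^*,\zeta^*,\xi^*,2,\tfrac12)=\ell_c. \tag{3.2}
$$
At nearby points, $\zeta$ and $\xi$ lie in $U_c$. Apply (2.9) with $d_1=|\zeta_1-c|$, $d_2=\max\{0,c-z_1\}$ and $d_3=0$. Lemmas 2.2 and 3.2 give
$$
\Phi\ge\ell(\xi)+\tfrac12\bigl(\Delta_G(z)+\Delta_H(\zeta)\bigr)\ge\ell_c .
$$
So the point (3.2) is a local minimizer of $(P_2)$, and any $u^*\in Z$ above it is a local minimizer of $(P^\pm)$.

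Let $(x^*,y^*)$ be a standard lift of $u^*$. At points near it $\|E\|$ is small, so Lemma 2.3 yields $u'\in Z$ near $u^*$ with $Q\ge u'_1$. Hence $Q\ge u^*_1=Q(x^*,y^*)$ there. ∎

**Theorem 3.3** *Suppose that $-\infty<f^*<B$.*

1. *If $(x,y)$ is a global minimizer of $Q^\pm$, then $x$ is a global minimizer of $(P)$.*
2. *If some global minimizer of $(P)$ has multipliers, then every global minimizer of $(P)$ is the projection of a global minimizer of $Q^-$.*
3. *Suppose the program contains no norms, and the gradients of the equality and active inequality constraints are linearly independent at a global minimizer $x^*$. Then $Q^+(x^*,y^*)=\min Q^+=f^*$ for some $y^*$.*
4. *Without any constraint qualification, $x^*$ is a global minimizer of $(P)$ if and only if there is a sequence $(x^i,y^i)$ with $x^i\to x^*$ and $Q^+(x^i,y^i)\to\inf Q^+$.*

*Proof.* Since $\inf_Zu_1\le f^*<B$, relation (2.8) gives $\inf Q=\inf_Zu_1$.

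(1) By the proof of Theorem 3.1, $u\in Z$ and $u_1=Q(x,y)$. So $u$ is a global minimizer of $(P^\pm)$. In Case 1 of that proof, $z$ is feasible and $z_1=u_1\le f^*$. In Case 2, statement (3.1) shows that no zero of $G$ has a smaller first coordinate.

(2) Now $f^*\in C$, and every other $c\in C$ satisfies $c\ge f^*+8\delta$. By Lemma 3.1, $\ell_{f^*}$ is the minimum of $\ell$ on all of $U$. Take a point of $\Omega_2$ with $\zeta\in U_c$. If $c=f^*$, then (2.11) gives $\Phi\ge\ell(\xi)\ge\ell_{f^*}$. If $c>f^*$, it gives $\Phi>f^*+\delta\ge\ell_{f^*}$.

On $\Omega_1$ we have $\varphi_1\ge f^*>\ell_{f^*}-4\delta$. Thus $\ell_{f^*}-4\delta$ is a lower bound for $(P^-)$. It is attained as in (3.2), with $c=f^*$ and with $z^*$ any global minimizer of $(P_0)$. A standard lift is then a global minimizer of $Q^-$.

(3) By Lemma 2.1 and (2.4), $(z^*,0,0,2)\in\Omega_1$ for a zero $z^*$ of $G$ above $x^*$. The objective there is $f^*$, and we take a standard lift.

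(4) If $x^*$ is a global minimizer, use the points $(z^*,0,1/i,2)\in\Omega_1$ and standard lifts.

Conversely, let such a sequence be given. Apply Lemma 2.3 to its terms for large $i$. Since $u_1\ge f^*$ on $Z$, the resulting points $u'\in Z$ satisfy $u'_1\to f^*$ and $\|u'-u\|\to0$. As $\Phi+4\delta>f^*+\delta$ on $\Omega_2$, they eventually lie above points $(z,w,\varepsilon,a)\in\Omega_1$. By (2.10), $\varepsilon\to0$, $G(z)\to0$ and $z_1\to f^*$. The $x$-components of these $z$ tend to $x^*$, so the $z$ are bounded by Lemma 2.1. Any cluster point is a zero of $G$ above $x^*$ with first coordinate $f^*$. ∎

**Corollary 3.1** *If every local minimizer of $(P)$ has multipliers, then the local minimizers of $(P)$ are exactly the projections of those of $Q^\pm$. If also $-\infty<f^*<B$, its global minimizers are exactly the projections of those of $Q^-$.*

For unconstrained problems the multiplier hypothesis always holds, because $0\in\partial f(x)$ at a local minimizer. For example, the local minimizers of the squared training loss of a ReLU network with rational data are exactly the projections of the local minimizers of a quartic computable in polynomial time.

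## 4 Concluding remarks

Three features of the construction cannot be removed.

*The degree.* A polynomial of degree at most three that is bounded below is a convex quadratic, so its local minimizers form an affine set. They cannot project onto the two local minimizers of the example $\min\{x^7:x^2=1\}$ in [12].

*The growing number of variables.* The regular problem $\min\{x:x^{2^d}=2\}$ has a program with $O(d)$ instructions, and its optimal value has degree $2^d$ over $\mathbb Q$. Suppose a rational polynomial of degree $D$ in $x$ and $j$ additional variables attains this value as its minimum. Then all $2^d$ conjugates are complex critical values. The polynomial is constant on each irreducible component of its critical set, so Bézout's theorem gives $(D-1)^{j+1}\ge2^d$. Thus one additional variable forces exponential degree, and degree four forces $\Omega(d)$ additional variables.

*The bound $B$.* We always have $\inf Q\le Q(0)$, a number with polynomially many digits, whereas $f^*$ can be doubly exponential. So the equality $\inf Q^+=f^*$ needs some upper bound in the input. For minimizers none is needed. By Lemma 2.2, replacing $f$ by $f-2^{N_G}$ makes $B=1$ admissible for every feasible problem.

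The results also have limits. The quartics are not coercive, and the additional variables can be doubly exponentially large, so we make no claim of numerical efficiency. At a degenerate global minimizer with multipliers, $Q^+$ has the exact optimal value but need not attain it, while $Q^-$ attains its minimum but is only within $2^{-p}$ of that value. We do not know whether one polynomial-time quartic can do both.

Nor do we know whether multipliers can be dropped from Theorems 3.2 and 3.3(2). The proofs use them only to obtain a quadratic system $H$ for which $T_H$ is finite and contains the values of the minimizers concerned. Any system with this property that can be computed in polynomial time would serve equally well.
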